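# A pointwise Goh condition and regularity of the minimum time function for control systems with drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time optimal control of smooth control-affine systems with drift and sublinear growth on $\mathbb R^n$. The $m\ge2$ controls range in a convex body with smooth, positively curved boundary. We prove that every optimal trajectory has a dual arc which satisfies a condition of Goh type at each zero of the switching function, even an isolated one. For pointwise independent control fields this leads to two sharp results. Optimal controls are smooth for every drift if and only if the Goh matrix has rank at least four at all nonzero covectors annihilating the control fields. For $m<n$, all optimal controls of a generic system are smooth if and only if $m(m-1)\ge 4n-2$. In both of these smooth cases, let the target be a compact set whose boundary is a smooth submanifold, for instance a point. Then, off the target, the minimum time function is smooth near all reachable points outside a set of Hausdorff dimension at most $n-1$, and its truncations are subanalytic if the data are analytic. Petrov's condition is not required.

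## Introduction

This paper is concerned with time optimal problems for systems that have a drift and may have fewer controls than states:
$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\mathbb R^n,\quad u\in U. \tag{1}$$
The vector fields are smooth with sublinear growth, and $U\subset\mathbb R^m$ is a convex body with smooth, positively curved boundary and with the origin in its interior. The model case is the unit ball. Given a compact target $\mathcal K$, the minimum time function $T(x)$ is the least time in which $x$ can be steered to $\mathcal K$.

Cannarsa and Scarinci [14] showed that $T$ is of class $C^2$ near an optimal trajectory as soon as it has a proximal subgradient at the initial point. They assume a $C^2$ target, Petrov's controllability condition, and a Hamiltonian of class $C^2$ for $p\ne0$. For (1), the Hamiltonian is singular on
$$\Sigma=\{(x,p):\ p\neq0,\ \langle p,f_1(x)\rangle=\dots=\langle p,f_m(x)\rangle=0\}.$$
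The example that closes [14] describes two ways of avoiding $\Sigma$: either the control fields span $\mathbb R^n$, or there is no drift and the trajectory is nonsingular, as it is for a fat distribution. We address the remaining case.

Much is known without drift. For bracket generating systems with controls in a ball, $T$ is smooth on an open dense set if the target is a point [1, 17], and off a closed null set if the target has a smooth boundary [9]. For analytic data and a point target, $T$ is subanalytic away from the target when no minimizer satisfies Goh's condition [5, 8]. Some of this extends to systems with drift if the controls are unbounded and the cost is quadratic [10, 18].

With a drift and bounded controls, an extremal can cross $\Sigma$ at a single instant, and its control then jumps. Such switchings occur in orbit transfer [13]. Agrachev and Biolo described them for controls in a ball [3], and proved that the broken extremals are locally optimal in several special situations, including normal extremals of three-dimensional contact systems [4]. For generic systems with an even number of controls in a ball, Boarotto, Chitour and Sigalotti [12] proved that extremal controls are smooth off a countable set. The classical Goh condition [7, 16] gives no information on isolated switchings, because it concerns arcs that remain in $\Sigma$.

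Our main result, Theorem 2, is a Goh condition that holds at a single instant. Every optimal trajectory has a dual arc $p(\cdot)$ such that, whenever $(x(t),p(t))\in\Sigma$, there is a vector $\nu$ in the polar body of $U$ with
$$\big\langle p(t),[f_i+\nu_if_0,\ f_j+\nu_jf_0](x(t))\big\rangle=0,\qquad 1\le i,j\le m. \tag{2}$$
The reason is that a variation $v$ of the control near such an instant $t_0$ costs at most a multiple of $\int|t-t_0|\,|v|^2dt$. Since $1/|t-t_0|$ is not integrable, the primitive of $v$ can describe a loop of given area at arbitrarily small cost, by spreading it over many scales. Theorem 3 is a converse. If the control fields are independent, a strict form of (2) at a normal covector produces an optimal trajectory with a corner.

Condition (2) forces the Goh matrix $(\langle p,[f_i,f_j]\rangle)_{1\le i,j\le m}$ to have rank at most two. For pointwise independent control fields we deduce that optimal controls are smooth for every drift if and only if this rank is at least four on $\Sigma$ (Theorem 5). This covers contact distributions in dimension at least five and, more generally, fat distributions of rank greater than two. Such systems can have broken extremals, but none of these is optimal.

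We give two applications. The first concerns generic systems with $2\le m<n$ pointwise independent control fields. All their optimal controls are smooth if $m(m-1)\ge4n-2$, and otherwise optimal corners occur for an open set of systems (Theorem 6). The second concerns $T$, when (2) has no solution on $\Sigma$ and $\partial\mathcal K$ is a smooth submanifold (Theorem 7). Off the target, the reachable points near which $T$ is not smooth form a set of dimension at most $n-1$. If $\partial\mathcal K$ is a hypersurface, the conclusion of [14] holds without Petrov's condition. For analytic data, the truncations of $T$ are subanalytic off the target.

Several tools are borrowed. Multipliers of bounded index, and the use of their compactness to prove subanalyticity, are due to Agrachev, Sarychev and Gauthier [5, 7, 8]. Loop variations are the usual route to Goh's condition. Oscillation of the Jacobi equation at an isolated zero of the Legendre coefficient was studied for scalar variations in [2]. The propagation of proximal subgradients, and its use to exclude conjugate times, follow [14].

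Section 1 fixes the notation, and Section 2 states the assumptions and constructs dual arcs of bounded index. Section 3 proves the pointwise Goh condition and its converse. Section 4 contains the smoothness results and the applications.

## 1 Notation

The transpose of a matrix $A$ is $A^*$. For $a,\nu\in\mathbb R^m$, the matrix $a\wedge\nu$ has entries $a_i\nu_j-a_j\nu_i$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1$ and $L^2$ norms. The positive constants $c,C$ may change from line to line.

Smooth means $C^\infty$. A control is called smooth if it agrees almost everywhere with a smooth function.

The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is positive definite. A pointwise limit of forms of index at most $n$ has index at most $n$, since pointwise convergence is uniform on the unit sphere of any finite-dimensional subspace.

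A vector $\zeta$ is a *proximal subgradient* of $T$ at a point $x$ with $T(x)<\infty$ if, for some $C$ and all $y$ near $x$,
$$T(y)\ge T(x)+\langle\zeta,y-x\rangle-C|y-x|^2 .$$

## 2 Assumptions and preliminary results

The following hypotheses are in force throughout.

**(SH)** The fields $f_0,\dots,f_m$, with $m\ge2$, are smooth and satisfy $|f_i(x)|\le C(1+|x|)$. The set $U\subset\mathbb R^m$ is compact and convex, $0\in\operatorname{int}U$, and $\partial U$ is smooth with positive definite second fundamental form.

Let $\sigma(h)=\max_{u\in U}\langle h,u\rangle$ be the support function of $U$, let $\gamma$ be its gauge, and let $U^\circ=\{\sigma\le1\}$ be its polar body. Both $\sigma$ and $\gamma$ are smooth off the origin, and the curvature assumption gives
$$\sigma(h)-\langle h,u\rangle\ge c\,|h|\,|u-\nabla\sigma(h)|^2,\qquad h\ne0,\ u\in U. \tag{3}$$

Set $\mathbf n(u)=\nabla\gamma(u)$ for $u\neq0$, and let $\mathbf n(0)$ be any point of $\partial U^\circ$. Then $\sigma(\mathbf n(u))=1$ and $\langle\mathbf n(u),u\rangle=\gamma(u)$. There is $\kappa>0$, depending only on $U$, such that
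$$\gamma(u+v)\le1+\langle\mathbf n(u),v\rangle+\kappa|v|^2+(1-\gamma(u))\,r \tag{4}$$
for all $u\in U$ and all $(v,r)$ in a fixed neighborhood of zero. This follows from Taylor's formula if $\gamma(u)\ge\frac12$, and from continuity if $\gamma(u)\le\frac12$.

A trajectory of (1) on an interval of positive length is *time optimal* if no trajectory joins its endpoints in less time. We put
$$h_i(x,p)=\langle p,f_i(x)\rangle,\qquad h=(h_1,\dots,h_m),\qquad H=h_0+\sigma(h).$$
Our covector has the opposite sign to the one in [14]. We call $h$ the switching function. A *dual arc* of a trajectory $x(\cdot)$ with control $u(\cdot)$ is a nonvanishing solution of
$$\dot p=-\Big(Df_0(x)+\sum_{i=1}^m u_iDf_i(x)\Big)^*p$$
along which $\langle h,u\rangle=\sigma(h)$ almost everywhere and $H$ is a nonnegative constant. We abbreviate $h_i(x(t),p(t))$ to $h_i(t)$. Off $\Sigma$ we have $u=\nabla\sigma(h)$, and $(x,p)$ solves the smooth system
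$$\dot x=\nabla_pH,\qquad\dot p=-\nabla_xH. \tag{5}$$

Let $h_{ij}=\langle p,[f_i,f_j](x)\rangle$, and set
$$a=(h_{0j})_{1\le j\le m},\qquad G=(h_{ij})_{1\le i,j\le m},\qquad\widehat G=(h_{ij})_{0\le i,j\le m}.$$
Along any solution of the state and adjoint equations,
$$\dot h=a+G^*u. \tag{6}$$

**Definition 1.** The *Goh set* of (1) is
$$\mathcal G=\{(x,p)\in\Sigma:\ G=a\wedge\nu\ \text{ for some }\nu\in U^\circ\}.$$

The identity $G=a\wedge\nu$ is the same as (2). When it holds, define two linear forms on $\mathbb R^{m+1}$ by $\ell(w)=w_0-\sum_{i\ge1}\nu_iw_i$ and $\beta(w)=\sum_{i\ge1}a_iw_i$. Then
$$\langle w,\widehat Gw'\rangle=\ell(w)\beta(w')-\beta(w)\ell(w'),\qquad a+G^*u=(1-\langle\nu,u\rangle)\,a+\langle a,u\rangle\,\nu. \tag{7}$$
In particular, $\widehat G$ and $G$ have rank at most two on $\mathcal G$.

We shall compare trajectories in a moving frame. Fix a control $u$ on an interval containing $0$, and a trajectory with $x(0)=x_0$. Let $\Phi_t$ be the flow of (1) for this control, with $\Phi_0=\mathrm{id}$, and put
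$$\hat u=(1,u),\qquad g_j(t,y)=D\Phi_t(y)^{-1}f_j(\Phi_t(y)).$$
If $\tilde x$ solves $\dot{\tilde x}=\sum_{j=0}^mw_jf_j(\tilde x)$, then $\xi(t)=\Phi_t^{-1}(\tilde x(t))-x_0$ solves
$$\dot\xi=\sum_{j=0}^m(w_j-\hat u_j)\,g_j(t,x_0+\xi). \tag{8}$$
For a solution $p(\cdot)$ of the adjoint equation we have $h_j(t)=\langle p(0),g_j(t,x_0)\rangle$. Define
$$N_{ij}(s,t)=\langle p(0),D_yg_j(t,x_0)\,g_i(s,x_0)\rangle,\qquad0\le i,j\le m.$$
Diffeomorphisms preserve Lie brackets, so
$$N(t,t)-N(t,t)^*=\widehat G(x(t),p(t)). \tag{9}$$
For times and points in a bounded set, the $g_j$ and their first two derivatives in $y$ are bounded and Lipschitz in $t$, and $|p(t)|/|p(0)|$ is bounded above and away from zero. These bounds do not depend on the control.

We use the following second order open mapping theorem [6, Theorem 20.3].

**Theorem 1.** *Let $\Psi$ be a smooth map from a neighborhood of $0$ in a Banach space to a Euclidean space, and let $D\Psi(0)$ have corank $d\ge1$. Suppose that, for every nonzero covector $\lambda$ annihilating the range of $D\Psi(0)$, the form $\lambda D^2\Psi(0)$ has index at least $d$ on $\ker D\Psi(0)$. Then the image of every neighborhood of $0$ is a neighborhood of $\Psi(0)$.*

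**Proposition 1.** *Let $M$ be a smooth submanifold of $\mathbb R^n$, possibly a point. Let $x:[0,\tau]\to\mathbb R^n$, $\tau>0$, be a trajectory with control $u$ that reaches $M$ from $x_0$ in minimum time. Then $x(\cdot)$ has a dual arc such that $p(\tau)$ is normal to $M$ and the form*
$$Q(v)=-\kappa\int_0^\tau\sigma(h(t))\,|v(t)|^2dt+\iint_{0<s<t<\tau}\langle b(s),N(s,t)\,b(t)\rangle\,ds\,dt, \tag{10}$$
*where $b=(\langle\mathbf n(u),v\rangle,\,v)$, has index at most $n$ on $L^\infty(0,\tau;\mathbb R^m)$.*

We call this a *dual arc of bounded index*.

*Proof.* Let $\phi$ be a local parameterization of $\Phi_\tau^{-1}(M)-x_0$ with $\phi(0)=0$. We use the variables
$$v\in L^\infty(0,\tau;\mathbb R^m),\qquad r,z\in L^\infty(0,\tau),\qquad e\in\mathbb R^{n+1},\qquad q\in\mathbb R^{\dim M},$$
all close to zero. Set
$$w_0=1+\langle\mathbf n(u),v\rangle+\kappa|v|^2+(1-\gamma(u))\,r+z^2,\qquad(w_1,\dots,w_m)=u+v.$$
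Let $\xi$ solve (8) with $\xi(0)=0$, and define the smooth map
$$\Psi(v,r,z,e,q)=\Big(\xi(\tau)-\phi(q),\ \int_0^\tau w_0\,dt-\tau+|e|^2\Big)\in\mathbb R^{n+1}.$$

We have $w_0\ge\frac12$, and $(u+v)/w_0\in U$ by (4). A change of time therefore turns the curve $\tilde x$ driven by $w$ into a trajectory of (1) of duration $\int w_0$. By optimality, $\Psi$ takes no value $(0,-\varepsilon)$ with $\varepsilon>0$.

It follows that $D\Psi(0)$ has corank $d\ge1$. By Theorem 1, some nonzero $\lambda=(p_0,-E)$ annihilates its range and makes $\lambda D^2\Psi(0)$ of index at most $d-1$ on its kernel. The kernel has codimension $n+1-d$, so the index on the whole space is at most $n$.

Let $p(\cdot)$ solve the adjoint equation with $p(0)=p_0$, and put $\rho(t)=E-h_0(t)$. The first derivatives of $\lambda\Psi$ in $v$, $r$ and $q$ vanish. This gives
$$h=\rho\,\mathbf n(u)\quad\text{a.e.},\qquad\rho\,(1-\gamma(u))=0\quad\text{a.e.},\qquad p(\tau)\perp M.$$
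If $p_0=0$, the first identity forces $E=0$. Hence $p_0\ne0$.

On the variables $z$ and $e$, the form $\frac12\lambda D^2\Psi(0)$ equals $-\int\rho z^2$ and $-E|e|^2$ respectively. The index bound gives $\rho\ge0$ and $E\ge0$. Therefore $\sigma(h)=\rho=\rho\gamma(u)=\langle h,u\rangle$ almost everywhere, and $H\equiv E$. Thus $p(\cdot)$ is a dual arc.

Finally, the variation $\varepsilon v$ gives $w-\hat u=\varepsilon b+\varepsilon^2(\kappa|v|^2,0)$. Expanding (8) to second order shows that the coefficient of $\varepsilon^2$ in $\lambda\Psi$ is $Q(v)$. ∎

## 3 A pointwise Goh condition for the minimum time problem

In this section we show that a dual arc of bounded index can meet $\Sigma$ only on $\mathcal G$. We then construct optimal corners at the nondegenerate points of $\mathcal G$.

### 3.1 The Goh condition at a single instant

We work with sequences, in order to obtain uniform estimates as well.

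**Lemma 1.** *Let $x_k:[0,\tau_k]\to\mathbb R^n$ be time optimal trajectories with dual arcs $p_k$ of bounded index, where $\tau_k$ and $x_k(0)$ are bounded. Let $t_k\in[0,\tau_k]$ and $\lambda_k=(x_k(t_k),p_k(t_k))$, normalized by $|p_k(t_k)|=1$. If $\lambda_k\to\lambda$ and $|h(\lambda_k)|/\tau_k\to0$, then $\lambda\in\mathcal G$.*

*Proof.* Clearly $\lambda\in\Sigma$. Let $u_k$, $N_k$ and $Q_k$ be the control, the kernel and the form (10) associated with $(x_k,p_k)$.

*Step 1: a logarithmic change of time.* Choose $\varepsilon_k\in(0,\frac14)$ with $\varepsilon_k\to0$ and $|h(\lambda_k)|\le\varepsilon_k\tau_k$. The inequalities
$$\varepsilon_k\tau_k\le|t-t_k|\le\sqrt{\varepsilon_k}\,\tau_k$$
define two intervals. At least one of them, say $I_k$, lies in $[0,\tau_k]$. By (6),
$$\sigma\big(h(x_k(t),p_k(t))\big)\le C|t-t_k|\qquad\text{on }I_k .$$

Put $S_k=\frac12\log(1/\varepsilon_k)$, so that $S_k\to\infty$. Let $\theta_k:I_k\to[0,1]$ be the increasing bijection with
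$$\dot\theta_k(t)=\frac1{S_k\,|t-t_k|}.$$
For $\eta\in L^\infty(0,1;\mathbb R^m)$, let $v_k=\dot\theta_k\,(\eta\circ\theta_k)$ on $I_k$ and $v_k=0$ elsewhere. The map $\eta\mapsto v_k$ is linear, so $\eta\mapsto Q_k(v_k)$ has index at most $n$. The first term of $Q_k(v_k)$ tends to zero, because
$$\int_{I_k}|t-t_k|\,|v_k|^2dt=\frac{\|\eta\|_2^2}{S_k}.$$

*Step 2: the limit form.* The intervals $I_k$ shrink to $t_k$ and the kernels $N_k$ are uniformly Lipschitz. Along a subsequence, $N_k$ therefore converges uniformly on $I_k\times I_k$ to a constant matrix $N$. By (9), $N-N^*=\widehat G(\lambda)$. We may also assume that $\mathbf n(u_k)\circ\theta_k^{-1}$ converges weakly$^*$ in $L^\infty(0,1;\mathbb R^m)$ to a function $\bar\nu$. This function takes values in the closed convex set $U^\circ$.

Write the double integral in $Q_k(v_k)$ in the variable $\theta_k$. The factors $\dot\theta_k$ are absorbed by the change of variable. What remains of $b$ is a bounded sequence that converges weakly$^*$ to $\bar b=(\langle\bar\nu,\eta\rangle,\eta)$, and its primitives converge uniformly. Hence
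$$Q_k(v_k)\to Q_\infty(\eta):=\iint_{0<s<t<1}\langle\bar b(s),N\bar b(t)\rangle\,ds\,dt,$$
and $Q_\infty$ has index at most $n$.

*Step 3: freezing $\bar\nu$.* Let $\theta_*\in(0,1)$ be a Lebesgue point of $\bar\nu$, with value $\nu\in U^\circ$. Evaluate $Q_\infty$ on $\varepsilon^{-1}\eta((\cdot-\theta_*)/\varepsilon)$, where $\eta$ is extended by zero, and let $\varepsilon\to0$. We find that
$$Q_*(\eta)=\iint_{0<s<t<1}\langle\eta(s),B\eta(t)\rangle\,ds\,dt$$
has index at most $n$. Here $B=A^*NA$, and $A\eta=(\langle\nu,\eta\rangle,\eta)$. Moreover,
$$B-B^*=A^*\widehat G(\lambda)A=G(\lambda)-a(\lambda)\wedge\nu.$$

*Step 4: loops.* Suppose that some entry $\omega=(B-B^*)_{ij}$ is nonzero. Let $y$ be a Lipschitz loop based at the origin in the $(i,j)$ coordinate plane. The symmetric part of $B$ contributes a total derivative to $\langle y,B\dot y\rangle$, so
$$Q_*(\dot y)=\int\langle y,B\dot y\rangle=\frac\omega2\int(y_i\dot y_j-y_j\dot y_i).$$
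This is positive for a circle with the appropriate orientation. Run $n+1$ such circles during disjoint subintervals of $(0,1)$. Their derivatives have zero integral, so they are orthogonal for $Q_*$. The index of $Q_*$ is then at least $n+1$, a contradiction. Hence $G(\lambda)=a(\lambda)\wedge\nu$. ∎

**Theorem 2.** *Assume (SH). Every time optimal trajectory $x(\cdot)$ has a dual arc such that, for every $t$,*
$$(x(t),p(t))\in\Sigma\quad\Longrightarrow\quad(x(t),p(t))\in\mathcal G.$$
*If $x(\cdot)$ reaches a smooth submanifold $M$ in minimum time, this dual arc can be taken normal to $M$ at the final time.*

*Proof.* Take the dual arc of Proposition 1 and apply Lemma 1 to a constant sequence. Multiplying $p$ by a positive number affects neither the index bound nor membership in $\mathcal G$. ∎

**Remark 1.** Theorem 2 contains the usual Goh condition. If $f_0=0$, then $a=0$, and so $G=0$ on $\mathcal G$. Suppose instead that $h$ vanishes on an interval where $u\in\operatorname{int}U$. Then $\langle\nu,u\rangle<1$, so (6) and (7) show that $a$ is a multiple of $\nu$ at almost every time. Thus $G=0$ on that interval.

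### 3.2 A converse: optimal corners

**Theorem 3.** *Assume (SH). Let $\lambda_0=(x_0,p_0)\in\Sigma$, and let $f_1,\dots,f_m$ be linearly independent at $x_0$. Suppose that, at $\lambda_0$,*
$$h_0>0,\qquad a\ne0,\qquad G=a\wedge\nu\quad\text{with }\sigma(\nu)<1. \tag{11}$$
*Then, for small $\tau>0$, there is a trajectory $x:[-\tau,\tau]\to\mathbb R^n$ with $x(0)=x_0$ whose velocity jumps at $t=0$, and which is the unique time optimal trajectory between its endpoints.*

*Proof.* *Step 1: a broken extremal.* For the ball, such extremals are constructed in [3]. The line $\nu+\mathbb Ra$ meets $\partial U^\circ$ at two points $\nu_\pm=\nu+s_\pm a$, with $s_-<0<s_+$. Put $u_\pm=\nabla\sigma(\nu_\pm)$. Since $s\mapsto\sigma(\nu+sa)$ is convex and less than $1$ at $s=0$,
$$\langle a,u_-\rangle<0<\langle a,u_+\rangle.$$
In particular $u_-\ne u_+$. We also have $G=a\wedge\nu_\pm$ and $\langle\nu_\pm,u_\pm\rangle=1$. By (7), the vector $\chi_\pm=\pm(a+G^*u_\pm)$ is a positive multiple of $\nu_\pm$, so $\nabla\sigma(\chi_\pm)=u_\pm$.

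Let $\vec h_i$ be the Hamiltonian vector field of $h_i$. For each sign, consider the autonomous system
$$r'=r,\qquad\lambda'=\pm r\Big(\vec h_0(\lambda)+\sum_{i=1}^m\partial_i\sigma(\chi)\,\vec h_i(\lambda)\Big),\qquad\chi'=-\chi\pm\big(a(\lambda)+G(\lambda)^*\nabla\sigma(\chi)\big).$$
The point $(0,\lambda_0,\chi_\pm)$ is an equilibrium. The linearization there is block triangular, with diagonal blocks $1$, $0$ and $-I\pm G^*\nabla^2\sigma(\chi_\pm)$. The product of a skew-symmetric matrix and a positive semidefinite one has its spectrum on the imaginary axis. So the eigenvalues of the last block have real part $-1$.

The unstable manifold is therefore a smooth curve transversal to $\{r=0\}$, which we write as $(r,\lambda(r),\chi(r))$. By (6), the function $h(\lambda(r))-r\chi(r)$ has zero derivative for $r>0$. It vanishes at $r=0$, so $h(\lambda(r))=r\chi(r)$.

Setting $t=\pm r$ and $u=\nabla\sigma(\chi)$ and joining the two curves, we obtain a trajectory and a dual arc through $\lambda_0$ with
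$$u(0\pm)=u_\pm,\qquad|h(t)|\ge c|t|,\qquad H\equiv E:=h_0(\lambda_0)>0. \tag{12}$$
The velocity jumps because $f_1,\dots,f_m$ are independent at $x_0$.

*Step 2: parameterizing a competitor.* From now on $\tau$ is small, and constants depend neither on $\tau$ nor on the competitor. Suppose that a trajectory $\tilde x$ joins $x(-\tau)$ to $x(\tau)$ in time $\tilde\tau\le2\tau$. These endpoints are distinct, since $\langle p_0,\dot x\rangle$ is close to $E$.

The form $\ell$ in (7) satisfies $\ell(1,u')\ge1-\sigma(\nu)>0$ for all $u'\in U$. We can therefore reparameterize $\tilde x$ on $[-\tau,\tau]$ so that $\dot{\tilde x}=\sum w_jf_j(\tilde x)$, where
$$w=w_0\,(1,\tilde u),\qquad\tilde u\in U,\qquad\int w_0=\tilde\tau,\qquad\ell(w)=\mu\,\ell(\hat u)\ \text{ a.e.}, \tag{13}$$
for a constant $\mu\in(0,C]$. In particular $w$ is bounded. Put
$$y(t)=\int_{-\tau}^t(w-\hat u)\,ds,\qquad J=\int_{-\tau}^\tau|t|\,|\dot y|^2dt.$$
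Our aim is to show that $J=0$.

*Step 3: estimates.* The function $\xi$ in (8) satisfies $\xi(\pm\tau)=0$. Let $g(t)$ be the matrix with columns $g_j(t,x_0)$, and put $R=\xi-gy$. By (8) and Gronwall's lemma,
$$|\dot R|\le C(|R|+|y|),\qquad|R|\le C\|y\|_1,\qquad\|\xi\|_2\le C\|y\|_2. \tag{14}$$

At $\lambda_0$ we have $h=0$ and $h_0>0$, so $f_0,\dots,f_m$ are independent at $x_0$. Since $g(\tau)y(\tau)=-R(\tau)$ and $\ell(y(\tau))=(\mu-1)\int\ell(\hat u)$, we obtain
$$|y(\tau)|\le C\|y\|_1,\qquad|\ell(\dot y)|+|\mu-1|\le\frac C\tau\|y\|_1\le C\tau. \tag{15}$$

Integrate $\dot y$ from $-\tau$ if $t<0$, and from $\tau$ if $t>0$. The Cauchy–Schwarz inequality gives
$$|y(t)|\le|y(\tau)|+\big(J\log(\tau/|t|)\big)^{1/2}.$$
We square and integrate this bound, and absorb the boundary term using (15) and $\|y\|_1^2\le2\tau\|y\|_2^2$. The result is
$$\|y\|_2^2\le C\tau J,\qquad\|y\|_1^2\le C\tau^2J,\qquad\int|t|\,|y|\,|\dot y|\,dt\le C\tau J. \tag{16}$$

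*Step 4: comparison.* Put $\alpha_j(t)=D_yg_j(t,x_0)^*p_0$. Pair (8) with $p_0$, integrate, and use Taylor's formula:
$$0=\int\sum_jh_j\dot y_j+\int\langle y,N(t,t)\dot y\rangle+\int\sum_j\dot y_j\langle\alpha_j,R\rangle+O(\|\xi\|_2^2). \tag{17}$$
The last term is $O(\tau J)$. So is the third, after an integration by parts and by (14)–(16).

In the second term we may replace $N(t,t)$ by $N(0,0)$, with an error $O(\tau J)$. The symmetric part of $N(0,0)$ contributes $O(|y(\tau)|^2)$. By (7) and (9), the skew part contributes
$$\frac12\int\big(\ell(y)\beta(\dot y)-\beta(y)\ell(\dot y)\big)=\frac12\,\ell(y(\tau))\,\beta(y(\tau))-\int\beta(y)\,\ell(\dot y).$$
By (15) and (16), this is $O(\|y\|_1^2/\tau)=O(\tau J)$. The parameterization (13) was chosen to obtain this bound.

The first term of (17) equals $E(\tilde\tau-2\tau)-\Delta$, where
$$\Delta=\int w_0\big(\sigma(h)-\langle h,\tilde u\rangle\big)\,dt.$$
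By (13) and (15), $w_0\ge c$ and $|\dot y|\le C(|\tilde u-u|+|\mu-1|)$. Together with (3), (12), (15) and (16), this gives
$$J\le C\Delta+C\tau^2|\mu-1|^2\le C\Delta+C\tau^2J.$$
Thus $\Delta\ge cJ$, and (17) yields
$$0\ge E(\tilde\tau-2\tau)\ge(c-C\tau)J.$$
For small $\tau$ we conclude that $J=0$. Hence $w=\hat u$, $\tilde\tau=2\tau$ and $\tilde x=x$. ∎

## 4 Smoothness of optimal controls and some applications

We first identify the systems whose optimal controls never switch. We then turn to generic systems and to the minimum time function.

### 4.1 Systems without switchings

**Theorem 4.** *Assume (SH) and $\mathcal G=\emptyset$. Then every time optimal control is smooth. Moreover, for each $L>0$ there is $c_L>0$ with the following property. Along every time optimal trajectory of duration $\tau\le L$ with $|x(0)|\le L$, each dual arc of bounded index satisfies*
$$|h(t)|\ge c_L\,\tau\,|p(t)|,\qquad0\le t\le\tau. \tag{18}$$

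*Proof.* If no such constant existed, we could extract a sequence as in Lemma 1, and its limit would belong to $\mathcal G$. By Proposition 1 and (18), every time optimal trajectory lifts to a solution of (5) that avoids $\Sigma$. Hence $u=\nabla\sigma(h)$ is smooth. ∎

**Theorem 5.** *Let $f_1,\dots,f_m$ and $U$ be as in (SH), with $f_1,\dots,f_m$ linearly independent at every point. The following are equivalent:*

1. *$\operatorname{rank}G\ge4$ at every point of $\Sigma$;*
2. *for every drift $f_0$ as in (SH), all time optimal controls are smooth;*
3. *for every smooth compactly supported drift, all time optimal trajectories are of class $C^1$.*

*Proof.* Statement 1 gives $\mathcal G=\emptyset$ for every drift, so it implies 2 by Theorem 4. Clearly 2 implies 3.

Suppose that 1 fails at $(x_0,p_0)$. Skew-symmetric matrices have even rank, so $G=b\wedge\nu$ at this point, for some $b\ne0$ and some $\nu$, possibly zero. Rescaling $b$ and $\nu$ by reciprocal factors, we may assume that $\sigma(\nu)<1$.

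Choose $f_0(x_0)$ with $\langle p_0,f_0(x_0)\rangle=1$. At $x_0$ we have
$$a_j=\langle p_0,Df_j\,f_0\rangle-\langle Df_0^*\,p_0,f_j\rangle.$$
Since the $f_j(x_0)$ are independent, we can choose $Df_0(x_0)$ so that $a=b$. Any compactly supported drift with this first order jet satisfies (11). By Theorem 3, statement 3 fails. ∎

A distribution is fat precisely when $G$ is invertible on $\Sigma$. Thus fat distributions of rank greater than two have the properties in Theorem 5, while those of rank two do not.

### 4.2 First application: a sharp threshold for generic systems

Fix $U$ as in (SH), and let $2\le m<n$. Let $\mathcal F$ be the set of tuples $(f_0,\dots,f_m)$ satisfying (SH) for which $f_1,\dots,f_m$ are independent at every point. This set is open in the Whitney $C^\infty$ topology, which we use below.

**Theorem 6.**

1. *If $m(m-1)\ge4n-2$, there is an open dense subset of $\mathcal F$ on which $\mathcal G=\emptyset$, so that all time optimal controls are smooth.*
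2. *If $m(m-1)<4n-2$, there is a nonempty open subset of $\mathcal F$ on which every system has a time optimal trajectory with a corner.*

*Proof.* Put $d=(m-1)(m-2)/2$. This is the codimension of the matrices of rank at most two among skew-symmetric matrices of order $m+1$. The inequality $m(m-1)\ge4n-2$ is equivalent to $m+d\ge2n$.

*Part 1.* Among the first order jets with $f_1,\dots,f_m$ independent, let $\mathcal B$ consist of those for which $h=0$ and $\operatorname{rank}\widehat G\le2$ for some unit vector $p$. This set is semialgebraic and relatively closed.

Fix $p$. The condition $h=0$ has codimension $m$ in the values of the fields. For fixed values,
$$h_{ij}=\langle Df_j^*p,f_i\rangle-\langle Df_i^*p,f_j\rangle$$
is linear in the derivatives. The resulting linear map is onto the skew-symmetric matrices: one first chooses $Df_1,\dots,Df_m$ to prescribe $G$, and then $Df_0$ to prescribe $a$.

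Letting $p$ vary, we find that $\mathcal B$ has codimension at least $m+d-(n-1)\ge n+1$. By Thom's transversality theorem, the systems whose jets avoid $\mathcal B$ are dense in $\mathcal F$. They form an open set because $\mathcal B$ is relatively closed. By (7), they have $\mathcal G=\emptyset$.

*Part 2.* Now $d\le2n-1-m$. For $2\le i<j\le m$ set
$$\pi_{ij}=a_1h_{ij}-a_ih_{1j}+a_jh_{1i}.$$
If $a_1\ne0$ and all $d$ functions $\pi_{ij}$ vanish, then $G=a\wedge\nu$ with $\nu=(0,h_{12},\dots,h_{1m})/a_1$.

We shall construct a system with the following properties at $(x,p)=(0,e_n)$:
$$h=0,\qquad h_0=1,\qquad a=e_1,\qquad G=0,\qquad(h,\pi)\text{ is a submersion}.$$
This suffices. For every system that is $C^2$-close near the origin, $(h,\pi)$ then has a zero close to $(0,e_n)$. Condition (11) holds at that zero, and Theorem 3 applies.

We attach distinct labels to the $d$ pairs $\{i,j\}\subset\{2,\dots,m\}$. If $m\ge4$, give the $m-1$ pairs $\{2,3\},\dots,\{m-1,m\},\{m,2\}$ the labels $x_2,\dots,x_m$, in this order. At most $2(n-m)$ pairs remain unlabelled. This also holds for $m\le3$, where $d\le1$. Label the remaining pairs from the $2(n-m)$ symbols
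$$p_l\quad(m<l<n),\qquad x_k\quad(k=1\text{ or }m<k\le n).$$

Start from $f_i=\partial_i$ for $1\le i\le m$, and add one term to $f_j$ for each pair $\{i,j\}$:

- $\frac12x_i^2\,\partial_n$, if the label is $x_i$;
- $x_i\,\partial_l$, if the label is $p_l$ and $i<j$;
- $x_kx_i\,\partial_n$, if the label is $x_k$ with $k\notin\{2,\dots,m\}$, and $i<j$.

Cut the added terms off outside a neighborhood of the origin, and put $f_0=(1-x_1)\partial_n$. This system belongs to $\mathcal F$.

At $(0,e_n)$ it has the required values of $h$, $h_0$, $a$ and $G$. There we also have $dh_i=dp_i$ and $d\pi_{ij}=dh_{ij}$. Up to sign, $dh_{ij}$ is the differential of the label of $\{i,j\}$. These differentials are linearly independent. ∎

### 4.3 Second application: regularity of the minimum time function

We make the following assumption on the target.

**(A)** $\mathcal K$ is nonempty and compact, and its topological boundary $M$ is a smooth embedded submanifold of $\mathbb R^n$.

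Points, compact submanifolds without boundary, and closures of smooth bounded domains all satisfy (A). Let $\mathcal R=\{T<\infty\}$. Under (SH), optimal trajectories exist from every point of $\mathcal R$, and $T$ is lower semicontinuous with compact sublevel sets.

**Theorem 7.** *Assume (SH), (A) and $\mathcal G=\emptyset$.*

1. *Let $\mathcal S$ be the set of points of $\mathcal R\setminus\mathcal K$ that have no neighborhood on which $T$ is finite and smooth. Then $\mathcal S$ is closed in $\mathcal R\setminus\mathcal K$ and has Hausdorff dimension at most $n-1$.*
2. *Suppose that $M$ is a hypersurface and that $T$ has a proximal subgradient at $x_0\in\mathcal R\setminus\mathcal K$. Then the optimal trajectory $x(\cdot)$ from $x_0$ is unique, and $T$ is smooth in a neighborhood of $x([0,T(x_0)))$.*
3. *If $f_0,\dots,f_m$, $\partial U$ and $M$ are real analytic, then $\min\{T,L\}$ is subanalytic on $\mathbb R^n\setminus\mathcal K$ for every $L>0$.*

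The proof uses characteristics. Let $\Lambda$ be the unit normal bundle of $M$, a compact manifold of dimension $n-1$. Let $\mathcal D$ be the open set of pairs $(\lambda,t)\in\Lambda\times(0,\infty)$ for which the solution of (5) with value $\lambda$ at time $0$ exists and avoids $\Sigma$ on $[-t,0]$. Denote its value at time $-t$ by $(Y,P)(\lambda,t)$. These maps are smooth, and
$$T(Y(\lambda,t))\le t,\qquad\langle P,dY\rangle=-H(\lambda)\,dt. \tag{19}$$
The second relation holds because the flow of a positively $1$-homogeneous Hamiltonian preserves the form $\langle p,dx\rangle$, and this form vanishes on $\Lambda$.

Let $0<\delta<L$. By Proposition 1 and (18), there is a compact set $\mathcal C\subset\mathcal D\cap\{H\ge0\}$ such that every optimal trajectory to $\mathcal K$ of duration $t\in[\delta,L]$ is the characteristic of some $(\lambda,t)\in\mathcal C$. Indeed, take the pairs with $t\in[\delta,L]$, $H(\lambda)\ge0$, and $|h|\ge c\delta|p|$ along the orbit, for a suitable $c>0$. These orbits stay in a compact set on which $H$ is smooth, so $\mathcal C$ is compact.

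Given $x_0\in\mathcal R\setminus\mathcal K$, put $T_0=T(x_0)$, choose $\delta<T_0<L$, and define the nonempty compact set
$$\mathcal A=\{(\lambda,T_0)\in\mathcal C:\ Y(\lambda,T_0)=x_0\}.$$

**Lemma 2.** *If $dY$ is invertible at every point of $\mathcal A$, then $\mathcal A$ is finite. Near $x_0$, the function $T$ is then the minimum of smooth functions $T_j$, one for each point of $\mathcal A$, whose gradients at $x_0$ are pairwise distinct.*

*Proof.* The set $\mathcal A$ is compact and discrete, hence finite. Let $T_j$ be the time components of the corresponding local inverses of $Y$. By (19), $T\le\min_jT_j$ near $x_0$.

If $x_k\to x_0$, this bound and lower semicontinuity give $T(x_k)\to T_0$. For large $k$ we thus have $x_k=Y(\lambda_k,T(x_k))$ with $(\lambda_k,T(x_k))\in\mathcal C$. These parameters accumulate only on $\mathcal A$. Hence, for large $k$, $T(x_k)=T_j(x_k)$ for some $j$. This proves that $T=\min_jT_j$ near $x_0$.

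At a point of $\mathcal A$, (19) and the invertibility of $dY$ give $H>0$ and $\nabla T_j(x_0)=-P/H$. By homogeneity and uniqueness for (5), this vector determines the point of $\mathcal A$. ∎

*Proof of Theorem 7.* *Part 1.* The set $\mathcal S$ is relatively closed by definition. The critical values of a $C^k$ map between $n$-manifolds have zero $(n-1+1/k)$-dimensional Hausdorff measure [15, Theorem 3.4.3]. So the critical values of $Y$ have dimension at most $n-1$.

Near any other point of $\mathcal R\setminus\mathcal K$, Lemma 2 shows that $\mathcal S$ lies in the finitely many smooth hypersurfaces $\{T_i=T_j\}$, $i\neq j$. A countable covering completes the proof.

*Part 2.* Let $\zeta$ be a proximal subgradient at $x_0$, and let $(\lambda_0,T_0)\in\mathcal A$. Continue the characteristic slightly past $M$, and let $\Phi_t$ be the flow of (1) for its smooth control. Let $\varphi$ be a local defining function of $M$ whose gradient at the final point is the final covector.

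The function $\psi(t,y)=\varphi(\Phi_t(y))$ has gradient $(H,P)\ne0$ at $(T_0,x_0)$. Near this point, on the hypersurface $\{\psi=0\}$, we have
$$t\ge T(y)\ge T_0+\langle\zeta,y-x_0\rangle-C|y-x_0|^2.$$
By the Lagrange multiplier rule, $(1,-\zeta)$ is a multiple of $(H,P)$. Therefore $H>0$ and $\zeta=-P/H$. It follows that $\mathcal A$ is a single point and that the optimal trajectory is unique.

We claim that $T_0$ is not a conjugate time, that is, $dY(\lambda_0,T_0)$ is invertible. For $\lambda$ near $\lambda_0$, write $Y(\lambda)=Y(\lambda,T_0)$ and $Z(\lambda)=-P(\lambda,T_0)/H(\lambda)$. Apply the implicit function theorem to the function $\psi$ built from the control of $(\lambda,T_0)$. It gives a hitting time of $M$ that depends smoothly on $(\lambda,y)$. At $y=Y(\lambda)$ this time equals $T_0$ and has gradient $Z(\lambda)$. Thus, for $(\lambda,y)$ near $(\lambda_0,x_0)$,
$$T(y)\le T_0+\langle Z(\lambda),y-Y(\lambda)\rangle+C|y-Y(\lambda)|^2. \tag{20}$$

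Suppose that $dY(\lambda_0,T_0)$ has a nonzero kernel vector. By (19) this vector is tangent to $\Lambda$. Let $\lambda(s)$ be a curve through $\lambda_0$ with this tangent. The map $\lambda\mapsto(Y,Z)$ is an immersion, since the flow of (5) is a local diffeomorphism and $\Lambda$ is transversal to dilations of $p$. Along the curve we therefore have
$$Y(s)=x_0+O(s^2),\qquad Z(s)=\zeta+sq+O(s^2),\qquad q\ne0.$$
Since $\langle Z,Y'\rangle=0$ by (19),
$$\langle\zeta,Y(s)-x_0\rangle=\int_0^s\langle\zeta-Z,Y'\rangle=O(s^3).$$
Compare (20) with the proximal inequality at $y=Y(s)-\varepsilon sq$. Dividing by $s^2$ and letting $s\to0$ gives $\varepsilon|q|^2\le2C\varepsilon^2|q|^2$. This is false for small $\varepsilon>0$, and the claim follows.

By Lemma 2, $T$ is smooth near $x_0$. For $0<t<T_0$, dynamic programming gives $T(y)\ge T(\Phi_t^{-1}(y))-t$, with equality at $y=x(t)$. So $T$ has a proximal subgradient at $x(t)$, and the argument applies there too.

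*Part 3.* Now $\sigma$ is analytic off the origin, so $Y$ is analytic on $\mathcal D$. Let $B$ be a closed ball disjoint from $\mathcal K$. Choose $\delta\in(0,L)$ with $T\ge\delta$ on $B$. Cover the corresponding set $\mathcal C$ by finitely many closed analytic coordinate balls contained in $\mathcal D$, and let $\Gamma$ be the image of their union under $(\lambda,t)\mapsto(Y(\lambda,t),t)$.

The set $\Gamma$ is compact and subanalytic. By (19) and the choice of $\mathcal C$,
$$\min\{T(x),L\}=\min\big(\{L\}\cup\{t:(x,t)\in\Gamma\}\big),\qquad x\in B.$$
Relatively compact subanalytic sets are stable under finite unions, differences and projections [11]. Hence the graph of the right-hand side over $B$ is subanalytic. ∎

**Example 1.** In $\mathbb R^5$, let $U$ be the unit ball of $\mathbb R^4$ and take
$$f_0=(1-2x_1)\partial_5,\qquad f_1=\partial_1,\qquad f_2=\partial_2+x_1\partial_5,\qquad f_3=\partial_3,\qquad f_4=\partial_4+x_3\partial_5.$$
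For $p_5=1$ we have $a=2e_1$ and $h_{12}=h_{34}=1$. By (6), the control
$$u(t)=\Big(\tfrac{\sqrt3}2\operatorname{sign}t,\ \tfrac12,\ 0,\ 0\Big)$$
gives an extremal through $(0,e_5)$, with $h(t)=\sqrt3\,|t|\,u(t)$ and $H=1$. The control fields span a contact distribution of rank four. By Theorem 5, the trajectory is not optimal on any interval $[-\tau,\tau]$.

Now remove the controls $u_3$ and $u_4$, which this trajectory never uses. Then (11) holds with $\nu=(0,\frac12)$, and the trajectory is the one constructed in Theorem 3. It is optimal for small $\tau$. In the full system, the gain comes from the slow loops of Lemma 1 in the plane of $u_3$ and $u_4$.

**Remark 2.** Two questions are not settled here. Theorems 2 and 3 do not decide optimality at points of $\mathcal G$ where (11) fails. Below the threshold of Theorem 6, we do not know whether the minimum time function of a generic system is smooth near almost every reachable point.
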